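\documentclass[11pt, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm, amsfonts, amsmath, amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\gap}{\mathrm{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A sharp speed limit for the Randomized Systematic Scan dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much the randomized systematic scan, which updates $k$ distinct random vertices in a random order, can gain over the Glauber dynamics. For every finite spin system on $n$ vertices with heat-bath updates, and every $k\le n$, we determine the best possible upper bound on the spectral gap of the scan in terms of that of the Glauber dynamics. The gain per update is at most $(e^{k/n}-1)n/k\le e-1$, and the factor $e-1$ also bounds the ratio of the Dirichlet forms per update. The mean-field Ising model attains the gap bound asymptotically when $\beta<1$ and $(1-\beta)^2n\to\infty$, so $e-1$ is optimal. For $k\ge3$, the only fully supported two-spin systems that attain it exactly are product measures and, up to spin flips, P\'olya urn measures.
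\end{abstract}

\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} Primary: 60J10; Secondary: 82C20, 15A45.

\noindent {\em Keywords and phrases.} Markov chain, spectral gap, Ising model, systematic scan, products of projections.
}

\section{Introduction}

The Glauber dynamics often spends an update on a vertex that it has just refreshed, and a scan is the usual way to avoid this. Jeon \cite{Jeo23} studied a family of chains that interpolates between the two schemes. In one step of the \textit{randomized systematic scan} of length $k$, we draw $k$ distinct vertices uniformly at random and update them one after another in a uniformly random order. In this paper we find exactly how much such a scan can improve the spectral gap, and we show that the gain is largest in mean-field models.

Let $V$ be a set of $n\ge2$ vertices and $\mathcal S$ a finite set of spins. A \textit{spin system} is any probability measure $\pi$ on $\mathcal S^V$ other than a point mass, and all chains run on its support. Updating $v$ means resampling its spin from $\pi$ given all the other spins. Write $K_k$ for the transition operator of the scan of length $k$, so that $K_1$ is the Glauber dynamics and $K_n$ is the random permutation scan. Each $K_k$ is reversible. Its Dirichlet form and spectral gap are
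\begin{equation*}
\cE_k(f):=\langle f,(I-K_k)f\rangle_\pi,\qquad \gap_k:=\min\{\cE_k(f):\mathrm{Var}_\pi(f)=1\}.
\end{equation*}
A nonconstant function of a single spin shows that $\gap_1\le 1/n$.

For the Ising model on the complete graph, \cite{Jeo23} finds that the mixing time of the scan is that of the Glauber dynamics divided by $k$. This holds to leading order for $\beta<1$ and $k=o(n^{1/3})$. It holds up to constants for $\beta=1$ and $k=o(n^{1/4})$, and for the restricted dynamics with $\beta>1$ and $k=o(n^{1/2})$. We ask how much room there is for improvement: \textit{if every scan length and every spin system is allowed, by how much can one step of the scan outperform $k$ steps of the Glauber dynamics?} Our first theorem answers this for the spectral gap. Put $F(x):=(e^x-1)/x$ and $F(0):=1$.

\begin{theorem}\label{thm:main1}
Let $\pi$ be any spin system, and set $\beta_*:=1-n\,\gap_1\in[0,1]$. Then for every $1\le k\le n$,
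\begin{equation}\label{eq:main}
\gap_k\le \gap_1\sum_{j=0}^{k-1}\Big(1+\frac{\beta_*}{n-1}\Big)^j .
\end{equation}
In particular, $\gap_k\le F(\beta_*k/n)\,k\,\gap_1\le(e-1)\,k\,\gap_1$.
\end{theorem}

Thus a scan of length $k=o(n)$ never improves the gap per update at leading order. No symmetry, monotonicity or bound on the interactions is assumed. The constant $e-1$ also applies to every observable, and not only to the slowest one.

\begin{theorem}\label{thm:main2}
For every spin system, every $1\le k\le n$ and every function $f$,
\begin{equation*}
\cE_k(f)\le(e-1)\,k\,\cE_1(f).
\end{equation*}
\end{theorem}

Consequently the conductance and the log-Sobolev constant of the scan are at most $(e-1)k$ times those of the Glauber dynamics.

The last theorem shows that these bounds are sharp. The \textit{mean-field Ising model} is the measure on $\{-1,1\}^V$ proportional to $\exp\big(\frac\beta n\sum_{\{v,w\}}\sigma(v)\sigma(w)\big)$, where the sum is over unordered pairs of distinct vertices. The \textit{P\'olya urn measure} with parameters $a_+,a_->0$ is obtained by drawing $p$ from the $\mathrm{Beta}(a_+,a_-)$ distribution and then setting each spin to $+1$ independently with probability $p$.

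\begin{theorem}\label{thm:main3}
(i) Consider the mean-field Ising model with $\beta=\beta(n)\in(0,1)$ and $(1-\beta)^2n\to\infty$. Uniformly in $1\le k\le n$, the ratio of the two sides of \eqref{eq:main} tends to $1$, and
\begin{equation*}
\frac{\gap_k}{k\,\gap_1}=(1+o(1))\,F\Big(\frac{\beta k}{n}\Big).
\end{equation*}
In particular, $e-1$ cannot be replaced by a smaller constant in Theorem \ref{thm:main1} or \ref{thm:main2}.

(ii) Suppose $3\le k\le n$ and $\pi$ has full support on $\{-1,1\}^V$. Equality holds in \eqref{eq:main} if and only if $\pi$ is a product measure, or becomes a P\'olya urn measure after the spins on some set of vertices are reversed. These measures realize every value $\beta_*\in[0,1)$.
\end{theorem}

We make two remarks on total variation. First, let $d(t)$ be the worst-case distance to $\pi$ after $t$ steps of the scan. Every eigenvalue $\lambda$ of $K_k$ on mean-zero functions satisfies $|\lambda|^t\le2d(t)$ (see \cite[Section 12.2]{LP17}). Hence, for every spin system,
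\begin{equation}\label{eq:tv}
d(t)\ge\frac{\rho^t}{2},\qquad \rho:=1-F(\beta_*k/n)\,k\,\gap_1=\frac1{\beta_*}\Big[1+(\beta_*-1)e^{\beta_*k/n}\Big]\ge0,
\end{equation}
where $\rho=1-k/n$ if $\beta_*=0$. With $\beta_*=\beta$ and $(1+\beta/n)^k$ in place of the exponential, this is the Hamming contraction rate in \cite[Proposition 2.1]{Jeo23}. The rate that gives an upper bound for the mean-field Ising model there is therefore a lower bound for all spin systems with the same Glauber gap. Second, the restriction to spectral quantities in our theorems is necessary. For independent uniform spins, $K_n$ mixes in one step while the Glauber dynamics needs order $n\log n$ updates, so no constant bounds the gain in mixing time.

Section 2 sets up the notation. Sections 3, 4 and 5 prove Theorems \ref{thm:main1}, \ref{thm:main2} and \ref{thm:main3} respectively. In each of the first two proofs we derive one inequality for every intermediate length of the scan, all of which are tight for the mean-field evolution, and we add them with suitable weights. The calculation of the weights for Theorem \ref{thm:main1} is in the Appendix.

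\subsection{Background and previous research}

The mixing time of the Glauber dynamics for the mean-field Ising model was determined in \cite{LLP10} and \cite{DLP09}, and the second paper also gives its spectral gap. Following \cite{Jeo23}, Blanca and Rafid \cite{BR26} proved cutoff for the deterministic scan on the high temperature mean-field Potts model. For general spin systems, polynomial separations between scan orders appear in \cite{HDMR16}, and comparisons of their spectral gaps in \cite{CLM25} and \cite{GM24}.

The closest general result is a factor of two. Kwon \cite{Kwo26} shows that, for a sweep in any fixed order, one minus the operator norm on mean-zero functions is at most $2n\,\gap_1$, and that a family of Gaussian chains attains the constant $2$ asymptotically. As noted there, the inequality is a form of the quantum union bound \cite{Gao15, OV22}. The same argument gives $\cE_k\le2k\,\cE_1$, as we recall in Section 2. We know of no better general bound for the randomized scan. Our results show that randomizing the order lowers the optimal constant from $2$ to $e-1$, and they give the exact dependence on $n$, $k$ and $\gap_1$.

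Rates for the random permutation scan have been computed for exchangeable Gaussian targets by Roberts and Sahu \cite{RS97}, and for coordinate descent on permutation-invariant quadratics in \cite{LW19} and \cite{GOVW20}. The right side of \eqref{eq:main} is the outcome of a calculation of this kind. What is new here is that it bounds every other system.

Finally, our upper bounds use only that updates are orthogonal projections. For arbitrary orthogonal projections $P_1,\dots,P_n$ on a Euclidean space, Theorem \ref{thm:form} gives
\begin{equation*}
\frac1{n!}\sum_{\omega\in S_n}P_{\omega(1)}\cdots P_{\omega(n)}\succeq I-(e-1)\sum_{i=1}^n(I-P_i).
\end{equation*}
This goes in the opposite direction to the noncommutative arithmetic-geometric mean inequality conjectured by Recht and R\'e \cite{RR12}, which was disproved in general in \cite{LL20} and studied for projections in \cite{SLY20}.

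\section{Preliminaries}

Let $\cH$ be the space of real mean-zero functions in $L^2(\pi)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An update at $v$ acts on $\cH$ as the conditional expectation $P_v$ given the other spins, which is an orthogonal projection. Put
\begin{equation*}
Q_v:=I-P_v,\qquad H:=\sum_{v\in V}Q_v=n(I-K_1).
\end{equation*}
Let $(v_1,\dots,v_n)$ be a uniformly random ordering of $V$. Reversing its first $k$ entries preserves its law, so $K_k=\E[P_{v_k}\cdots P_{v_1}]$ and $K_k$ is self-adjoint. These formulas define $K_k$ and $\cE_k$ for any $n$ orthogonal projections on a finite-dimensional real Hilbert space $\cH$. Theorems \ref{thm:eigen} and \ref{thm:form} are proved in that generality.

For $\theta\ge0$ we write $Y_m(\theta):=\sum_{j=0}^{m-1}(1+\theta)^j$. Since $\binom k{i+1}\le k(k-1)^i/(i+1)!$ and $\frac{k-1}{n-1}\le\frac kn$, we have for $\beta\ge0$ and $k\le n$
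\begin{equation}\label{eq:YF}
Y_k\Big(\frac\beta{n-1}\Big)=\sum_{i\ge0}\binom k{i+1}\Big(\frac\beta{n-1}\Big)^i\le k\,F\Big(\frac{\beta k}n\Big).
\end{equation}

Given $f\in\cH$, define the \textit{intermediate functions} $f_0:=f$ and $f_m:=P_{v_m}f_{m-1}$, so that $\E f_m=K_mf$. For $\cH$-valued functions $X,X'$ of the ordering, write $(X,X'):=\E\langle X,X'\rangle$ and $\|X\|_2^2:=(X,X)$. As $f_{l-1}-f_l$ is orthogonal to $f_l$,
\begin{equation}\label{eq:pyth}
\|f_m\|_2^2+\sum_{l=1}^m\|f_{l-1}-f_l\|_2^2=\|f\|^2 .
\end{equation}

\begin{remark*}
The known factor of two follows from \eqref{eq:pyth} alone. For $m=k$, the sum in \eqref{eq:pyth} equals $2\cE_k(f)-\|f-f_k\|_2^2$. Hence
\begin{equation*}
\cE_k(f)=\sum_{l=1}^k(Q_{v_l}f,f_{l-1}-f_l)\le\sqrt{k\,\cE_1(f)}\,\sqrt{2\cE_k(f)}.
\end{equation*}
To do better, one has to use that a random order forces $f_k$ to fluctuate.
\end{remark*}

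We measure these fluctuations by exchanging two vertices. For $1\le l\le n-1$, let $\nabla_lX$ be the value of $X$ after $v_l$ and $v_n$ are exchanged, minus $X$. Set
\begin{equation*}
q_l:=\frac{n-l}{n-l+1}.
\end{equation*}

\begin{lemma}\label{lem:swap}
Let $1\le l\le m\le n-1$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item $\|\nabla_lf_m\|_2\le\|\nabla_lf_l\|_2$.
\item $(\nabla_lX,\nabla_lX')=-2(\nabla_lX,X')$ for all $X,X'$.
\item If $X$ depends only on $v_1,\dots,v_l$ and $X'$ only on $v_1,\dots,v_{l-1}$, then $\|X-X'\|_2^2\ge\frac{q_l}2\|\nabla_lX\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\nabla_lf_m=P_{v_m}\cdots P_{v_{l+1}}\nabla_lf_l$. The exchange is a measure-preserving involution, so $\nabla_l$ is self-adjoint and $\nabla_l^2=-2\nabla_l$. This gives (ii).

For (iii), condition on $v_1,\dots,v_{l-1}$. Then $X'$ is constant, so the conditional mean of $\|X-X'\|^2$ is at least the conditional variance of $X$. This variance is half the mean squared difference between the values of $X$ at two independent choices of $v_l$. The two choices are distinct with probability $q_l$, and on that event they have the law of $(v_l,v_n)$.
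\end{proof}

For the examples we need a lower bound on the gap. The next proposition is the Hamming contraction of \cite[Proposition 2.1]{Jeo23}, stated for general spin systems and without loss in the constant.

\begin{proposition}\label{prop:hamming}
Suppose $\pi$ has full support, and changing any one spin changes the conditional law at any other vertex by at most $\theta_0\le\frac1{n-1}$ in total variation. Then for all $k\le n$,
\begin{equation*}
\gap_k\ge\frac{1-(n-1)\theta_0}{n}\,Y_k(\theta_0).
\end{equation*}
\end{proposition}

\begin{proof}
Run two copies of the scan with the same ordering, and couple each update optimally. Let $\delta_m$ be the expected Hamming distance after $m$ updates. Just before its update, $v_m$ still carries its two initial spins, and these differ with probability $\delta_0/n$. Therefore
\begin{equation*}
\delta_m\le(1+\theta_0)(\delta_{m-1}-\delta_0/n).
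\end{equation*}
Put $\lambda_0:=(1-(n-1)\theta_0)/n$. Since $(1+\theta_0)(1-1/n)=1-\lambda_0$, induction gives $\delta_m\le(1-\lambda_0Y_m(\theta_0))\delta_0$. So $K_k$ multiplies Lipschitz constants for the Hamming distance by at most $1-\lambda_0Y_k(\theta_0)$. Applying this to a nonconstant eigenfunction proves the claim.
\end{proof}

\section{Main results: spectral gap}

In this section we prove Theorem \ref{thm:main1}, in the following more precise form.

\begin{theorem}\label{thm:eigen}
Suppose $\|f\|=1$ and $Hf=\gamma f$ with $0\le\gamma\le1$, and put $\theta:=\frac{1-\gamma}{n-1}$. Then for $1\le k\le n$,
\begin{equation*}
\cE_k(f)\le\frac\gamma n\,Y_k(\theta).
\end{equation*}
If equality holds with $k\ge3$ and $\theta>0$, then $Q_wQ_vf=-\theta Q_wf$ for all $v\ne w$.
\end{theorem}

The proof has three steps.
\begin{enumerate}[leftmargin=*]
\item We compare $f_m$ with the trajectory $f^*_m$ that it would follow in an exactly mean-field system, and record the linear identities satisfied by the difference.
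\item We combine \eqref{eq:pyth} with Lemma \ref{lem:swap} to get one inequality for each $m<k$.
\item We add these inequalities with weights that give every error term a favorable sign.
\end{enumerate}

\subsection{Comparison with the mean-field trajectory}

Write $r:=1+\theta$, $y_l:=r^{l-1}$ and $Y_m:=Y_m(\theta)=y_1+\dots+y_m$. Note that $y_{m+1}=1+\theta Y_m$. Define
\begin{equation*}
G_l:=Q_{v_l}f,\qquad f_m^*:=f-\sum_{l=1}^my_lG_l,\qquad \eps_m:=f_m-f_m^*.
\end{equation*}
We have $\sum_v\|Q_vf\|^2=\gamma$ and $\|\sum_vQ_vf\|^2=\gamma^2$. Therefore, for $l\ne p$,
\begin{equation}\label{eq:gram}
(f,G_l)=(G_l,G_l)=\frac\gamma n,\qquad (G_l,G_p)=\frac{\gamma^2-\gamma}{n(n-1)}=-\theta\,\frac\gamma n .
\end{equation}
Set
\begin{equation*}
A_m:=-(f,\eps_m)=\cE_m(f)-\frac\gamma nY_m,\qquad w_m:=A_{m+1}-A_m,\qquad s_m:=A_{m+1}-rA_m .
\end{equation*}
Since $\eps_0=\eps_1=0$, we have $A_0=A_1=w_0=0$. Our goal is $A_k\le0$.

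\begin{lemma}\label{lem:linear}
We have $(G_m,\eps_m)=0$ for $1\le m\le n$, and $(G_p,\eps_m)=w_m$ for $0\le m<p\le n$. Moreover, \eqref{eq:pyth} remains true when every $f_l$ is replaced by $f_l^*$.
\end{lemma}

\begin{proof}
We have $(G_m,f_m)=0$ because $Q_{v_m}f_m=0$. By \eqref{eq:gram},
\begin{equation*}
(G_m,f_m^*)=\frac\gamma n(1+\theta Y_{m-1}-y_m)=0 .
\end{equation*}
This proves the first claim. It also shows that $f^*_{l-1}-f^*_l=y_lG_l$ is orthogonal to $f_l^*$ for the inner product $(\cdot,\cdot)$, which proves the last claim. Next,
\begin{equation*}
(G_{m+1},f_m)=(f,f_m-f_{m+1}),\qquad (G_{m+1},f_m^*)=\frac\gamma n\,y_{m+1}=(f,f_m^*-f_{m+1}^*).
\end{equation*}
Subtracting gives $(G_{m+1},\eps_m)=w_m$. As $\eps_m$ depends only on $v_1,\dots,v_m$, the same holds for every $p>m$.
\end{proof}

For $1\le l\le m\le n-1$, define
\begin{equation*}
\phi_{l,m}:=(G_n-G_l,\eps_m)-w_l,\qquad \xi_l:=\frac{\|\nabla_l\eps_l\|_2^2}{4y_l}\ge0 .
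\end{equation*}
By Lemma \ref{lem:linear}, $\phi_{l,l}=0$ and
\begin{equation}\label{eq:Gl}
(G_l,\eps_m)=w_m-w_l-\phi_{l,m}.
\end{equation}

\begin{lemma}\label{lem:phi}
For $1\le m\le n-1$ we have $\sum_{l=1}^m\phi_{l,m}=(n-1)s_m$, and $\phi_{l,m}\le\xi_l$ for every $l\le m$.
\end{lemma}

\begin{proof}
Take the inner product of $G_1+\dots+G_n=\gamma f$ with $\eps_m$. By Lemma \ref{lem:linear}, \eqref{eq:Gl} and $w_1+\dots+w_m=A_{m+1}$,
\begin{equation*}
nw_m-A_{m+1}-\sum_{l=1}^m\phi_{l,m}=-\gamma A_m .
\end{equation*}
So the sum equals $(n-1)w_m-(1-\gamma)A_m=(n-1)s_m$.

For the second claim, note that $\nabla_lf_m^*=y_l(G_l-G_n)$ does not depend on $m\in\{l,\dots,n-1\}$. By Lemma \ref{lem:swap}(ii),
\begin{equation*}
\|\nabla_lf_m\|_2^2=y_l^2\|G_l-G_n\|_2^2+4y_l(w_l+\phi_{l,m})+\|\nabla_l\eps_m\|_2^2 .
\end{equation*}
By Lemma \ref{lem:swap}(i), this is at most its value at $m=l$. Hence $4y_l\phi_{l,m}\le\|\nabla_l\eps_l\|_2^2$.
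\end{proof}

\subsection{Spectral gap upper bound}

Put $b_m:=(n-1)y_m-Y_{m-1}$.

\begin{lemma}\label{lem:energy}
For $1\le m\le n-1$,
\begin{equation}\label{eq:energy}
b_ms_m+\sum_{l=1}^{m-1}y_ls_l+\frac12\|\eps_m\|_2^2\le\sum_{l=1}^m\big(y_m-(1+q_l)y_l\big)\xi_l .
\end{equation}
\end{lemma}

\begin{proof}
We have $f_{l-1}-f_l=y_lG_l+\eps_{l-1}-\eps_l$. By Lemma \ref{lem:linear} and Lemma \ref{lem:swap}(iii),
\begin{equation*}
\|f_{l-1}-f_l\|_2^2-\|y_lG_l\|_2^2=2y_lw_{l-1}+\|\eps_l-\eps_{l-1}\|_2^2\ge2y_l(w_{l-1}+q_l\xi_l).
\end{equation*}
Subtract the identity \eqref{eq:pyth} for $(f_l^*)$ from the one for $(f_l)$, and divide by $2$. This gives
\begin{equation*}
(f_m^*,\eps_m)+\frac12\|\eps_m\|_2^2+\sum_{l=1}^my_l(w_{l-1}+q_l\xi_l)\le0 .
\end{equation*}
Expanding the first term with \eqref{eq:Gl}, we get
\begin{equation}\label{eq:expanded}
\Big[-A_m-Y_mw_m+\sum_{l=1}^my_l(w_l+w_{l-1})\Big]+\sum_{l=1}^my_l\phi_{l,m}+\sum_{l=1}^mq_ly_l\xi_l+\frac12\|\eps_m\|_2^2\le0 .
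\end{equation}
Since $w_0=0$, the bracket equals $-A_m-Y_{m-1}w_m+\sum_{l=1}^{m-1}(y_l+y_{l+1})w_l$. The definitions give
\begin{equation*}
A_m+Y_{m-1}w_m=y_mA_m+Y_{m-1}s_m,\qquad (y_l+y_{l+1})w_l=y_{l+1}A_{l+1}-y_lA_l+y_ls_l .
\end{equation*}
After telescoping, the bracket is therefore $-Y_{m-1}s_m+\sum_{l=1}^{m-1}y_ls_l$. Finally, as $y_l\le y_m$, Lemma \ref{lem:phi} gives
\begin{equation*}
\sum_{l=1}^my_l\phi_{l,m}=(n-1)y_ms_m-\sum_{l=1}^m(y_m-y_l)\phi_{l,m}\ge(n-1)y_ms_m-\sum_{l=1}^m(y_m-y_l)\xi_l .
\end{equation*}
Substituting both facts in \eqref{eq:expanded} proves \eqref{eq:energy}.
\end{proof}

The coefficient of $\xi_l$ in \eqref{eq:energy} can be positive, because $y_m/y_l$ may be close to $e$ while $1+q_l<2$. The next lemma shows that it is non-positive on average, for exactly the weights that we need. Its proof is in the Appendix.

\begin{lemma}\label{lem:weights}
Let $2\le k\le n$ and $0\le\theta\le\frac1{n-1}$. There are $\nu_1,\dots,\nu_{k-1}\ge0$, all positive if $\theta>0$, such that for $1\le l\le k-1$,
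\begin{align}
b_l\nu_l+y_l\sum_{m=l+1}^{k-1}\nu_m&=\frac1{y_l},\label{eq:W1}\\
\sum_{m=l}^{k-1}\nu_m\big(y_m-(1+q_l)y_l\big)&\le0 .\label{eq:W2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:eigen}]
The case $k=1$ is the identity $A_1=0$. For $k\ge2$, multiply \eqref{eq:energy} by $\nu_m$ and sum over $1\le m\le k-1$. By \eqref{eq:W1} the coefficient of $s_l$ is $1/y_l$, and by \eqref{eq:W2} the right side is at most $0$. The sum $\sum_{l=1}^{k-1}s_l/y_l$ telescopes to $A_k/y_{k-1}$. Hence
\begin{equation*}
\frac{A_k}{y_{k-1}}+\frac12\sum_{m=1}^{k-1}\nu_m\|\eps_m\|_2^2\le0,
\end{equation*}
and so $A_k\le0$. If $A_k=0$, $k\ge3$ and $\theta>0$, then $\nu_2>0$ forces $\eps_2=0$. This is the last claim, because $\eps_2=Q_{v_2}Q_{v_1}f+\theta Q_{v_2}f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Let $f\in\cH$ be a unit eigenfunction for the smallest eigenvalue $\gamma=n\,\gap_1$ of $H$. Then $\theta=\beta_*/(n-1)$, and $\gap_k\le\cE_k(f)\le\gap_1Y_k(\theta)$ by Theorem \ref{thm:eigen}. The remaining inequalities follow from \eqref{eq:YF}, since $F$ is increasing and $F(1)=e-1$.
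\end{proof}

\section{Main results: Dirichlet form}

In this section $f\in\cH$ is arbitrary, so the identity $Hf=\gamma f$ used in Lemma \ref{lem:phi} is no longer available. We replace it by a comparison with the continuous-time Glauber dynamics. For this it is convenient to give the scan a binomial length.

\begin{theorem}\label{thm:form}
For any $n\ge1$ orthogonal projections, any $f\in\cH$ and any $0<T\le1$,
\begin{equation*}
\sum_{k=1}^n\binom nkT^k(1-T)^{n-k}\,\cE_k(f)\le(e^T-1)\sum_{v\in V}\|Q_vf\|^2 .
\end{equation*}
\end{theorem}

If $Q_vf=0$ for all $v$, both sides vanish. So we may assume throughout this section that $\sum_v\|Q_vf\|^2=\langle f,Hf\rangle=1$.

\subsection{Independent update times}

Let $(\tau_v)_{v\in V}$ be independent and uniform on $[0,1]$, and apply $P_v$ at time $\tau_v$. Let $X_t$ be the result at time $t$, starting from $X_0=f$. Put $u(t):=\E X_t$ and $B(t):=\langle f,f-u(t)\rangle$. The left side of Theorem \ref{thm:form} is $B(T)$.

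Let $\Pi^v_{s,t}$ be the time-ordered product of the $P_w$ with $w\ne v$ and $s<\tau_w\le t$, and let $X_t^v:=\Pi^v_{0,t}f$. These objects are independent of $\tau_v$. For $0\le s\le t\le1$, define
\begin{gather*}
\alpha(s):=\Big(\sum_v\E\|Q_vX^v_s\|^2\Big)^{1/2},\qquad \Phi_v(s,t):=\E\big[\Pi^v_{s,t}Q_vX_s^v\big],\\
\phi(s,t):=\Big(\sum_v\|\Phi_v(s,t)\|^2\Big)^{1/2},\qquad R(t):=\int_0^t\phi(s,t)\,ds .
\end{gather*}
All these functions are continuous. Since $\Pi^v_{s,t}$ is a contraction, $\phi(s,t)\le\alpha(s)$.

\begin{lemma}\label{lem:cont}
For $0\le t\le1$,
\begin{equation}\label{eq:cont}
\int_0^t\big(\alpha(s)^2+\phi(s,t)^2\big)\,ds-R(t)^2\le2B(t)\le2t+2\int_0^tR(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
If $\tau_v>t$ then $X_t=X_t^v$. If $\tau_v=s\le t$ then $X_t=X_t^v-\Pi^v_{s,t}Q_vX_s^v$. Writing $Z_v(t):=\int_0^t\Phi_v(s,t)\,ds$, we obtain
\begin{equation}\label{eq:cond}
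\E[X_t\mid\tau_v]=\E X_t^v-\mathbf 1_{\{\tau_v\le t\}}\Phi_v(\tau_v,t),\qquad \E X_t^v=u(t)+Z_v(t).
\end{equation}
By the triangle inequality in $\cH^n$, we have $\sum_v\|Z_v(t)\|^2\le R(t)^2$.

At time $\tau_v$ the process $X$ jumps by $-Q_vX^v_{\tau_v}$, and $\|X\|^2$ drops by $\|Q_vX^v_{\tau_v}\|^2$. Taking expectations gives
\begin{equation}\label{eq:jumps}
u'(t)=-\sum_vQ_v\E X_t^v=-Hu(t)-\sum_vQ_vZ_v(t),\qquad \E\|X_t\|^2=\|f\|^2-\int_0^t\alpha(s)^2\,ds .
\end{equation}
The $\tau_v$ are independent, so the variance of $X_t$ is at least the sum of the variances of the $\E[X_t\mid\tau_v]$, by Bessel's inequality. Together with \eqref{eq:cond} and \eqref{eq:jumps}, this gives
\begin{equation*}
2B(t)-\int_0^t\alpha(s)^2\,ds=\E\|f-X_t\|^2\ge\E\|X_t-u(t)\|^2\ge\int_0^t\phi(s,t)^2\,ds-\sum_v\|Z_v(t)\|^2 .
\end{equation*}
The first inequality in \eqref{eq:cont} follows.

For the second, solve the differential equation in \eqref{eq:jumps} by variation of constants:
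\begin{equation*}
B(t)=\langle f,(I-e^{-tH})f\rangle+\int_0^t\sum_v\big\langle Q_ve^{-(t-s)H}f,Z_v(s)\big\rangle\,ds .
\end{equation*}
As $H$ is positive semidefinite, the first term is at most $t\langle f,Hf\rangle=t$. For the same reason $\sum_v\|Q_ve^{-aH}f\|^2=\langle f,He^{-2aH}f\rangle\le1$ for all $a\ge0$. By the Cauchy--Schwarz inequality, the integrand is at most $R(s)$.
\end{proof}

\subsection{Dirichlet form upper bound}

The mean-field profile $\alpha(s)=\phi(s,t)=e^s$, $B(t)=e^t-1$ gives equality throughout \eqref{eq:cont}. We linearize around it.

\begin{proof}[Proof of Theorem \ref{thm:form}]
Put $\widetilde\alpha(s):=\alpha(s)-e^s$ and $\widetilde\phi(s,t):=\phi(s,t)-e^s$. Define
\begin{equation*}
A(t):=t+\int_0^tR(s)\,ds-(e^t-1),\qquad\text{so that}\qquad A'(t)=\int_0^t\widetilde\phi(s,t)\,ds .
\end{equation*}
By Lemma \ref{lem:cont} it suffices to show that $A(T)\le0$.

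Expand the left side of \eqref{eq:cont} in $\widetilde\alpha$ and $\widetilde\phi$. Its constant term is $2(e^t-1)$. Its quadratic part is $\int_0^t(\widetilde\alpha^2+\widetilde\phi^2)\,ds-A'(t)^2$, which is non-negative because $t\le1$. Comparing with the right side of \eqref{eq:cont}, we get
\begin{equation*}
\int_0^te^s\big(\widetilde\alpha(s)+\widetilde\phi(s,t)\big)\,ds-(e^t-1)A'(t)\le A(t).
\end{equation*}
For any $c\ge e^t$ we also have $\int_0^t(c-e^s)(\widetilde\phi-\widetilde\alpha)\,ds\le0$. Adding the two inequalities gives
\begin{equation}\label{eq:lin}
(c-e^t+1)A'(t)-A(t)\le\int_0^t(c-2e^s)\,\widetilde\alpha(s)\,ds .
\end{equation}

We now choose $c$ and the weights. For $0\le t\le T$, let
\begin{equation*}
U(t):=\frac{e^T-e^t}{e^t(1+e^t)},\qquad \nu(t):=-U'(t),\qquad c(t):=-\frac{(2e^tU(t))'}{\nu(t)}=2e^t\Big(1-\frac{U(t)}{\nu(t)}\Big).
\end{equation*}
Differentiating $e^t(1+e^t)U=e^T-e^t$ gives
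\begin{equation}\label{eq:ode}
(1+e^t)\nu=1+(1+2e^t)U .
\end{equation}
Since $0\le U\le(e-1)/2<1$, this shows that $\nu>2U\ge0$. Hence $c(t)\ge e^t$, and we may use $c=c(t)$ in \eqref{eq:lin}. Equation \eqref{eq:ode} also gives $\nu\,(c-e^t+1)=1+U$.

Multiply \eqref{eq:lin} by $\nu(t)$ and integrate over $[0,T]$. The left side becomes $\int_0^T\big((1+U)A\big)'\,dt=A(T)$. On the right side, the coefficient of $\widetilde\alpha(s)$ is
\begin{equation*}
\int_s^T\nu(t)\big(c(t)-2e^s\big)\,dt=2e^sU(s)-2e^sU(s)=0 .
\end{equation*}
Therefore $A(T)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
We may assume that $f$ has mean zero. Condition on the set $\{v_1,\dots,v_k\}$, and apply Theorem \ref{thm:form} with $T=1$ to the $k$ projections that it indexes. Averaging over the set gives
\begin{equation*}
\cE_k(f)\le(e-1)\,\E\sum_{l=1}^k\|Q_{v_l}f\|^2=(e-1)\,k\,\cE_1(f).\qedhere
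\end{equation*}
\end{proof}

\section{Main results: mean-field models}

In this section we prove Theorem \ref{thm:main3}. Throughout, $\theta:=\beta_*/(n-1)$, so that the right side of \eqref{eq:main} is $\gap_1Y_k(\theta)$.

\subsection{Spectral gap lower bound for the mean-field Ising model}

We use one result of Ding, Lubetzky and Peres \cite[Theorem 1]{DLP09}: if $\beta=1-\delta$ with $\delta>0$ and $\delta^2n\to\infty$, then the Glauber dynamics for the mean-field Ising model has $\gap_1=(1+o(1))\delta/n$.

\begin{proof}[Proof of Theorem \ref{thm:main3}(i)]
The conditional probability of $+1$ at $v$ is $\frac12\big(1+\tanh(\frac\beta n\sum_{w\ne v}\sigma(w))\big)$. One spin changes it by at most $\beta/n$, so Proposition \ref{prop:hamming} applies with $\theta_0=\beta/(n-1)$. For $k=1$ it gives $\theta\le\theta_0$. For general $k$, together with Theorem \ref{thm:main1}, it gives
\begin{equation*}
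\frac{1-\beta}n\,Y_k(\theta_0)\le\gap_k\le\gap_1Y_k(\theta)\le\gap_1Y_k(\theta_0).
\end{equation*}
The ratio of the outer terms does not depend on $k$, and it tends to $1$ by \cite{DLP09}.

Uniformly in $0\le j<n$ and $s\in[j,j+1]$, we have $(1+\theta_0)^j=(1+O(1/n))e^{\beta s/n}$. Integrating over $s\in[0,k]$ gives $Y_k(\theta_0)=(1+O(1/n))\,kF(\beta k/n)$, which proves the asymptotic formula. For $k=n$ and $\beta=1-n^{-1/3}$, we conclude that $\gap_n/(n\,\gap_1)\to e-1$.
\end{proof}

\subsection{The case of equality}

Write $\eta_v:=\mathbf 1_{\{\sigma(v)=1\}}$. Under the P\'olya urn measure,
\begin{equation}\label{eq:polya}
\pi\big(\eta_v=1\mid(\eta_w)_{w\ne v}\big)=\theta_0\Big(a_++\sum_{w\ne v}\eta_w\Big),\qquad \theta_0=\frac1{a_++a_-+n-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main3}(ii)]
We first check that the listed measures give equality. Reversing spins does not change any gap. For a P\'olya urn measure, \eqref{eq:polya} shows that the centered version of $\sum_v\eta_v$ is an eigenfunction of $H$ with eigenvalue $1-(n-1)\theta_0$. By Proposition \ref{prop:hamming} with $k=1$, this is the smallest eigenvalue, so $\theta=\theta_0$. For general $k$, Proposition \ref{prop:hamming} is then the reverse of \eqref{eq:main}. The same argument applies to a product measure with $\theta_0=0$. As the parameters vary, $\beta_*=(n-1)\theta_0$ takes every value in $[0,1)$.

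Conversely, suppose that equality holds for some $k\ge3$. If $\theta=0$, then $\gap_1=1/n$. Every mean-zero function $\psi$ of $\sigma(v)$ then satisfies $\|Q_v\psi\|^2=n\cE_1(\psi)\ge\|\psi\|^2$, so $P_v\psi=0$. Each spin is thus independent of the others, and $\pi$ is a product measure.

Now let $\theta>0$, and let $f\in\cH$ be a unit eigenfunction of $H$ with eigenvalue $\gamma=n\,\gap_1$. Since $\gap_k\le\cE_k(f)$, equality holds in Theorem \ref{thm:eigen}. Hence $Q_w(Q_vf+\theta f)=0$ for all $w\ne v$. As $\pi$ has full support, the function
\begin{equation*}
\psi_v:=\frac{Q_vf+\theta f}{1+\theta}
\end{equation*}
depends only on $\sigma(v)$. Summing over $v$ and using $\gamma+n\theta=1+\theta$ gives $f=\sum_v\psi_v$. Therefore $Q_vf=\psi_v-P_v\psi_v$, and the definition of $\psi_v$ becomes
\begin{equation}\label{eq:linearmean}
P_v\psi_v=\theta\sum_{w\ne v}\psi_w .
\end{equation}
No $\psi_v$ is constant, since otherwise \eqref{eq:linearmean} would make $f$ constant. After reversing some spins, we may assume that $\psi_v-c_v\eta_v$ is constant with $c_v>0$. Then there are constants $h_v$ such that
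\begin{equation*}
c_v\,\pi\big(\eta_v=1\mid(\eta_w)_{w\ne v}\big)=h_v+\theta\sum_{w\ne v}c_w\eta_w .
\end{equation*}

Fix $v\ne w$, condition on the other spins, and put $L:=\theta\sum_{u\ne v,w}c_u\eta_u$. By the last display, the conditional odds ratio of $(\eta_v,\eta_w)$ is
\begin{equation*}
1+\frac{\theta c_vc_w}{(h_v+L)(c_v-h_v-\theta c_w-L)} .
\end{equation*}
Both factors in the denominator are positive by full support. The odds ratio is symmetric in $v$ and $w$, so
\begin{equation*}
(h_v+L)(c_v-h_v-\theta c_w-L)=(h_w+L)(c_w-h_w-\theta c_v-L).
\end{equation*}
Since $n\ge3$, the variable $L$ takes the value $0$ and at least one other value. The two quadratics have the same leading coefficient, so they are identical. Each has one negative root and one positive root. The negative roots give $h_v=h_w$, and the positive roots then give $(1+\theta)(c_v-c_w)=0$.

Thus \eqref{eq:polya} holds with $\theta_0=\theta$, $a_+=h_v/(\theta c_v)$ and $a_-=\theta^{-1}-a_+-(n-1)$. Both parameters are positive, because all the conditional probabilities lie in $(0,1)$. A measure with full support is determined by its single-site conditional laws, so $\pi$ is the P\'olya urn measure.
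\end{proof}

\section{Appendix: proof of Lemma \ref{lem:weights}}

Recall that $r=1+\theta$, $y_l=r^{l-1}$ and $b_l=(n-1)y_l-Y_{l-1}$. Since $0\le Y_{l-1}\le(l-1)y_l$, we have
\begin{equation}\label{eq:b}
(n-l)y_l\le b_l\le(n-1)y_l,\qquad b_{l+1}=b_l-y_l+(n-1)\theta y_l .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
\textbf{Step 1: construction.} Define $\nu_{k-1},\dots,\nu_1$ successively by \eqref{eq:W1}. Put $U_l:=\sum_{m=l}^{k-1}\nu_m$ and $U_k:=0$. Then \eqref{eq:W1} reads
\begin{equation}\label{eq:U}
U_l=\Big(1-\frac{y_l}{b_l}\Big)U_{l+1}+\frac{y_l}{b_l}\,y_l^{-2}.
\end{equation}
By \eqref{eq:b} this is a convex combination. Downward induction gives $U_{l+1}\le U_l\le y_l^{-2}$, so $\nu_l\ge0$. If $\theta>0$, then $U_{l+1}\le y_{l+1}^{-2}<y_l^{-2}$, so $\nu_l>0$.

\medskip
\noindent\textbf{Step 2: reformulation of \eqref{eq:W2}.} Equation \eqref{eq:W1} can also be written as
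\begin{equation*}
(n-1)y_l\nu_l-Y_{l-1}U_l+Y_lU_{l+1}=1/y_l .
\end{equation*}
Put $I_l:=\sum_{m=l}^{k-1}1/y_m$. Summing gives $(n-1)\sum_{m=l}^{k-1}y_m\nu_m=I_l+Y_{l-1}U_l$. Therefore \eqref{eq:W2} is equivalent to
\begin{equation}\label{eq:goal}
U_l\ge\frac{I_l}{D_l},\qquad\text{where }D_l:=b_l+(n-1)q_ly_l .
\end{equation}
We prove this by downward induction. For $l=k-1$ it holds because $U_l=I_l/b_l$.

\medskip
\noindent\textbf{Step 3: the inductive step.} Let $1\le l\le k-2$, and suppose that \eqref{eq:goal} holds for $l+1$. Put
\begin{equation*}
N:=n-l\in[2,n-1],\qquad z:=\frac1{q_{l+1}}=\frac N{N-1},\qquad x:=\frac{b_l}{(n-1)y_l},\qquad c:=r+z\theta .
\end{equation*}
By \eqref{eq:b} we have $\frac N{n-1}\le x\le1$ and $D_{l+1}-b_l+y_l=(n-1)y_lq_{l+1}c$. Also, using $\frac1{n-1}\le\frac xN$,
\begin{equation*}
\frac{D_{l+1}}{(n-1)y_lq_{l+1}}=r+z\Big(x+\theta-\frac1{n-1}\Big)\ge c+x .
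\end{equation*}
Hence \eqref{eq:U} and the induction hypothesis give
\begin{equation*}
b_lU_l\ge I_l-I_{l+1}+(b_l-y_l)\frac{I_{l+1}}{D_{l+1}}\ge I_l-\frac c{c+x}\,I_{l+1}.
\end{equation*}
On the other hand, $q_l\ge1/z$ implies $b_l/D_l=x/(x+q_l)\le1-1/(1+zx)$. So \eqref{eq:goal} for $l$ follows once we show that $I_l(c+x)\ge I_{l+1}\,c\,(1+zx)$. Since $k-1-l\le N-1$,
\begin{equation*}
\frac{I_l}{I_{l+1}}=1+\Big(\sum_{j=1}^{k-1-l}r^{-j}\Big)^{-1}\ge1+\frac{r^{N-1}}{Y_{N-1}}=\frac{Y_N}{Y_{N-1}} .
\end{equation*}
It is thus enough to prove that
\begin{equation}\label{eq:affine}
Y_N(c+x)\ge Y_{N-1}\,c\,(1+zx)\qquad\text{for all }x\in[0,1].
\end{equation}

\medskip
\noindent\textbf{Step 4: proof of \eqref{eq:affine}.} Both sides are affine in $x$, and the case $x=0$ is clear. For $x=1$, put $p:=1+z=2+\frac1{N-1}$. Then $c=1+p\theta$ and $c+1=pr-\frac1{N-1}$. Using $\theta Y_m=r^m-1$ and $Y_N-Y_{N-1}=r^{N-1}$, we find
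\begin{equation*}
\begin{split}
(N-1)\big[Y_N(c+1)-p\,c\,Y_{N-1}\big]&=p(N-1)\big[rY_N-(1+p\theta)Y_{N-1}\big]-Y_N\\
&=p\Big[N-r^{N-1}\big(1-(N-1)\theta\big)\Big]-Y_N\\
&\ge p(N-1)-Y_N=2N-1-Y_N .
\end{split}
\end{equation*}
The inequality holds because $r^{N-1}(1-(N-1)\theta)\le e^{(N-1)\theta}e^{-(N-1)\theta}=1$. Finally, $r^N\le(1+\frac1{n-1})^{n-1}<3$, so $r^j+r^{N-j}\le1+r^N<4$ for $1\le j\le N-1$. Therefore
\begin{equation*}
Y_N=1+\frac12\sum_{j=1}^{N-1}\big(r^j+r^{N-j}\big)\le2N-1 .
\end{equation*}
This proves \eqref{eq:affine}, and with it the lemma.
\end{proof}

\end{document}
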